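# The Vector Chromatic Number Sets the Unification Budget of Asynchronous Update Pushing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the serverless learning scheme DRACO, users push local updates to their neighbors, never apply their own updates, and periodically copy the model of a temporary hub. We ask how much training can take place between two such unifications. For convex $L$-smooth losses, step size $\gamma$ and $\Psi$ updates per user and period, we find the exact budget $\gamma L\Psi$ up to which a period is mean-square nonexpansive under every asynchronous order. The formula covers all row-stochastic weights on all directed networks. On an undirected network, its supremum over weights and hub distributions is exactly
$$2(\chi_v-1)^2/\chi_v,$$
where $\chi_v$ is the vector chromatic number of the graph. Below the threshold we prove a convergence bound that allows gradient noise and heterogeneous data. Above $2\chi_v$, which is less than four units higher, every choice of weights diverges on some strongly convex least-squares problem. Finally, the best budget at in-degree $D$ falls from order $D$ to order $\sqrt D$ when no link is reciprocated.

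## 1 Introduction

Learning over wireless networks without a server requires some way of keeping the users' models together. Most decentralized methods average models at every exchange. DRACO, proposed by Jeong and Kountouris [1], does not. A user computes an update from its own model and pushes it to its neighbors, who add it to theirs. Models are reconciled only at a periodic unification, when everyone copies a hub.

Unification involves the whole network, so one would like it to be rare. The analysis in [1] requires $\gamma BL\Psi\le 1/(8N)$, where $N$ is the number of users, $B$ the number of local steps and $\Psi$ the message budget of a period. This condition does not depend on the topology. The experiments in [1] show oscillations when $\Psi$ is large, but no result says where instability begins.

The mechanism is particular to this algorithm. A user never applies its own update, so it can only notice progress through what its neighbors send. If neighbors hold orthogonal data, a user notices nothing and keeps sending the same gradient. The hub then overshoots along any direction that the data have in common. How large that common direction can be is a classical question in graph theory, answered by Lovász's umbrella construction [2].

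In this work, we show that the budget $\tau=\gamma L\Psi$ is governed by this geometry.

Firstly, we give a necessary and sufficient condition for a period to be safe, for arbitrary row-stochastic weights and an arbitrary hub distribution (Theorem 1). The worst asynchronous schedules turn out to be those in which users transmit in uninterrupted bursts.

Secondly, we optimize over weights and hubs. On an undirected graph the answer is $2(\chi_v-1)^2/\chi_v$ (Theorem 2). It equals $1$ on every bipartite graph, however dense, and about $2N$ on the complete graph. Without reciprocated links, the budget is at most $4\sqrt D$, and this order is attained (Theorem 3).

Thirdly, we show that the threshold describes the long-run behavior of the algorithm. Slightly above it there is geometric divergence, and no scheduler can raise it by $2$ or more (Theorem 4). Below it, the error is bounded by terms that vanish with a suitable step size (Theorem 5).

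### 1.1 Related Works

**Exchanging updates instead of models.** The closest work is [1]. Its theorem allows nonconvex losses, which we do not treat. It is only a sufficient condition, and its bound contains noise and heterogeneity terms that do not shrink with the step size. Mixing of gradients also appears in the matrix framework of [3] and in partial broadcasting [4]. Gossip with periodic global averaging [5] and asynchronous SGD on graphs [6] average models between synchronizations. Recent work on directed networks uses bias-corrected aggregation [7] or gradient tracking [8]. We know of no earlier necessary condition on the unification budget of DRACO.

**Topology and step size.** The least eigenvalue of the mixing matrix limits the step size of decentralized gradient descent [9], and negative modes also affect gradient tracking [10]. Vogels et al. [11] show that averaging with neighbors permits larger learning rates. Exact worst-case rates for gradient tracking are given in [12]. These results concern methods that average models. To our knowledge, the vector chromatic number has not previously been identified as the stability threshold of a learning algorithm.

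**Tools.** Vector colorings are due to Karger, Motwani and Sudan [13], building on [2]. Their spectral characterization is due to Galtman [14]; see also Bilu [15]. We reprove the direction we need. Our one-period identity is related to the energy identity for Gauss–Seidel and Kaczmarz iterations, whose dependence on ordering is studied in [16]. Fitting a loss to prescribed gradients follows the idea of performance estimation [17]. The proof of Theorem 3(b) combines splitting by mass [18] with a dyadic argument for random tournaments [19].

## 2 System Model

There are $N\ge2$ users. User $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$ and a reference model $x^{(i)}$.

### 2.1 Communication system

The network $G$ is a strongly connected directed graph without loops. We call it *undirected* if every link is reciprocated, and *one-way* if none is. A weight matrix $Q=(q_{ij})$ is nonnegative and row-stochastic, with $q_{ij}=0$ unless $i$ hears $j$. In particular, $q_{ii}=0$. Thus the incoming weights are normalized, as in the proof of [1, Lemma 1].

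All users start period $r$ from a common model $x_r$. At the end of the period, a hub $h$ is drawn from a distribution $p$, independently of the past, and everyone adopts $x_{r+1}=x^{(h)}$. The expected weight that the hub gives to user $j$ is
$$w_j=\sum_h p_hq_{hj}.$$
Accordingly, the objective being trained is $f_w=\sum_jw_jf_j$.

**Definition 1** (Design). A *design* is a pair $(Q,p)$ with $w_j>0$ for all $j$. It is *stationary* if $w=p$. It is *reversible* if $p_iq_{ij}=p_jq_{ji}$ for all $i,j$, which implies that it is stationary.

### 2.2 Local gradient computations

A period consists of a sequence of updates $e=1,2,\dots$. The sender $j(e)$ has current model $y_e$ and computes
$$\Delta_e=-\gamma\nabla f_{j(e)}(y_e).$$
Every user $i$ then adds $q_{i\,j(e)}\Delta_e$ to its model. The order of the senders is arbitrary and may depend on the past. Delays and multiple local steps are treated in Proposition 1, and noise in Theorem 5.

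**Assumption 1** (Message budget). Each user sends at most $\Psi$ updates per period.

It follows that each user receives total weight at most $\Psi$. In [1], $\Psi$ is defined as a cap on received messages, and enters the main proof as this total weight.

**Assumption 2** (Smooth convex losses). Each $f_i$ is convex and has an $L$-Lipschitz gradient.

## 3 The Unification Budget

Our question is the following: *how large can $\tau=\gamma L\Psi$ be before a period of training moves the network away from the solution?*

**Definition 2** (Safety). A design is *safe* for $(\gamma,\Psi)$ if
$$\mathbb E_h\|x_{r+1}-x^*\|^2\le\|x_r-x^*\|^2$$
for every dimension, all losses with a common minimizer $x^*$, every $x_r$ and every schedule allowed by Assumption 1.

For ordinary gradient descent, the corresponding property holds exactly when $\gamma L\le2$.

**Notations.** For a total order $\prec$ on the users and vectors $z=(z_1,\dots,z_N)$, let
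$$\Phi_\prec(z)=\sum_hp_h\Big\|\sum_jq_{hj}z_j\Big\|^2-2\sum_{l\prec j}w_jq_{jl}\langle z_j,z_l\rangle .$$
Define $\bar\tau=\bar\tau(Q,p)$ by
$$\frac2{\bar\tau}=\max_\prec\ \max_{0\ne z\in\mathbb R^N}\frac{\Phi_\prec(z)}{\sum_jw_jz_j^2}.\tag{1}$$
The right side is positive, as one sees by taking a coordinate vector. Summing over coordinates shows that
$$\Phi_\prec(z)\le\frac2{\bar\tau}\sum_jw_j\|z_j\|^2\tag{2}$$
also holds when the $z_j$ are vectors.

In the *burst schedule* of $\prec$, the users transmit in the order $\prec$, and each sends $\Psi$ updates in a row. For arrays indexed by the updates of a period, we write
$$w_e=w_{j(e)},\qquad q_{ee'}=q_{j(e)j(e')},\qquad \|a\|_w^2=\sum_ew_e\|a_e\|^2.$$

### 3.1 Vector colorings

The *vector chromatic number* $\chi_v=\chi_v(G)$ is the least $k\ge 2$ for which there are unit vectors $u_1,\dots,u_N$ with
$$\langle u_i,u_j\rangle\le-\frac1{k-1}\quad\text{whenever $i$ and $j$ are linked in either direction.}$$
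It lies between the clique number and the chromatic number, and is computed by a semidefinite program. Requiring equality on all links gives a number $\vartheta\ge\chi_v$, which is the Lovász number of the complement graph [13].

## 4 Stability and Convergence Analysis

The analysis starts from an identity that holds for arbitrary update vectors.

**Lemma 1** (Energy of a period). *Let a period start at $x$. The models at its end satisfy*
$$\sum_hp_h\|x^{(h)}\|^2-\|x\|^2=2\sum_ew_e\langle y_e,\Delta_e\rangle+\Gamma,\tag{3}$$
*where*
$$\Gamma=\sum_hp_h\Big\|\sum_eq_{h\,j(e)}\Delta_e\Big\|^2-2\sum_{e'<e}w_eq_{ee'}\langle\Delta_e,\Delta_{e'}\rangle .$$
*Moreover, $\Gamma\le(2\Psi/\bar\tau)\|\Delta\|_w^2$.*

*Proof.* Expanding $x^{(h)}=x+\sum_eq_{h\,j(e)}\Delta_e$ and averaging over $h$ gives the first term of $\Gamma$ and the linear term $2\sum_ew_e\langle x,\Delta_e\rangle$. Substituting $x=y_e-\sum_{e'<e}q_{ee'}\Delta_{e'}$ in the linear term gives (3).

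To bound $\Gamma$, place each user's updates in $\Psi$ slots, some of which may stay empty. Select one slot per user, uniformly and independently. Set $z_j=\Psi\Delta_e$ if the slot of user $j$ contains update $e$, and $z_j=0$ if it is empty. Let $\prec$ order the users by the times of their selected updates, with empty slots last.

Two updates with different senders are both selected with probability $\Psi^{-2}$. Two updates with the same sender have $q_{ee'}=0$. Hence the second term of $\Phi_\prec(z)$ has expectation equal to the second term of $\Gamma$, and
$$\Gamma\overset{(a)}\le\mathbb E\,\Phi_\prec(z)\overset{(b)}\le\frac2{\bar\tau}\,\mathbb E\sum_jw_j\|z_j\|^2=\frac{2\Psi}{\bar\tau}\|\Delta\|_w^2,$$
where (a) applies Jensen's inequality to the first term and (b) is (2). ∎

**Theorem 1** (Exact budget of a design). *A design is safe for $(\gamma,\Psi)$ if and only if $\tau\le\bar\tau(Q,p)$. For a reversible design,*
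$$\bar\tau=\frac2{\alpha(1+\alpha)},\qquad\alpha=-\lambda_{\min}(Q).$$

Let $\tau^*(G)$ be the supremum of $\bar\tau$ over all designs on $G$.

**Theorem 2** (Exact budget of a network).

*(a) Every network satisfies*
$$\tau^*(G)\le\frac{2(\chi_v-1)^2}{\chi_v}=2\chi_v-4+\frac2{\chi_v},$$
*and equality holds for every undirected network.*

*(b) Let $G$ be undirected, and fix objective weights $\pi>0$ for which a design with $p=w=\pi$ exists. The largest budget of such a design is $2/(\alpha_\pi(1+\alpha_\pi))$, where*
$$\alpha_\pi=\min\{\alpha:\ A+\alpha\operatorname{diag}(\pi)\succeq0,\ \ A\mathbf 1=\pi\}.$$
*Here $A$ ranges over symmetric nonnegative matrices supported on the links. If $G$ is vertex-transitive and $\pi$ is uniform, this budget equals $\tau^*(G)$.*

**Remark.** The upper bound in (a) allows asymmetric weights and any hub distribution. On an irregular graph, approaching $\tau^*$ may require unequal objective weights. Part (b) gives the answer for stationary designs when the objective is prescribed.

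**Theorem 3** (The cost of one-way links).

*(a) For every design and every user $i$,*
$$\sum_j\Big(\sqrt{w_i/w_j}\,q_{ij}-\sqrt{w_j/w_i}\,q_{ji}\Big)^2\le\frac{16}{\bar\tau^2}.$$
*Consequently, a one-way network with in-degrees at most $D$ has $\tau^*\le4\sqrt D$.*

*(b) There is an absolute constant $c_0>0$ such that, for all large $D$, some one-way network with all in-degrees $D$ has a design with uniform $w$ and $\bar\tau\ge c_0\sqrt D$.*

For comparison, the undirected complete graph of degree $D$ has $\tau^*=2D^2/(D+1)$.

The next theorem describes what happens above the threshold. In parts (b) and (c) we allow a *general channel*. Messages may be delayed or lost, their nonnegative weights may change over time, and the hub may be chosen by any rule. Updates still pending at a unification are discarded.

**Theorem 4** (Instability). *In each part, the losses are convex $L$-smooth quadratics with a common minimizer $x^*$, in dimension at most $N+1$.*

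*(a) Let $\tau>2\chi_v$. For every design and every burst schedule, there are strongly convex losses and an initial model for which $\|\mathbb Ex_r-x^*\|$ grows geometrically.*

*(b) Let $\tau>2(\chi_v-1)$. There are losses and an initial model, depending only on $G$ and $L$, with the following property. On every general channel, if the hub receives total weight at least $\Psi$ in the first period, then*
$$\|x_1-x^*\|^2\ge\Big[1+\frac\tau{\chi_v}\Big(\frac\tau{\chi_v-1}-2\Big)\Big]\|x_0-x^*\|^2>\|x_0-x^*\|^2.$$

*(c) Let $\tau>2\vartheta$. Consider a general channel whose periods are independent, identically distributed and unaffected by the models. Suppose that the hub receives total weight $\Psi$ in expectation. Then $\|\mathbb Ex_r-x^*\|$ grows geometrically for some losses and some initial model.*

**Remark.** On an undirected network, $2(\chi_v-1)$ exceeds $\tau^*$ by less than $2$. Part (b) therefore shows that favorable scheduling gains very little. Part (c) includes Poisson clocks with random packet losses.

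We now drop the requirement of a common minimizer.

**Assumption 3** (Noise and heterogeneity). The objective $f_w$ has a minimizer $x^*$, and we set $\zeta^2=\sum_jw_j\|\nabla f_j(x^*)\|^2$. Updates use stochastic gradients. Given the past and the choice of sender, these are unbiased and have variance at most $\sigma^2$.

**Theorem 5** (Convergence in the whole safe range). *Suppose that Assumptions 2 and 3 hold and that every user sends exactly $\Psi$ updates per period. Let $\tau<\bar\tau$, and set*
$$\delta=1-\tau/\bar\tau,\qquad\kappa=\|W^{1/2}QW^{-1/2}\|_2,\qquad W=\operatorname{diag}(w).$$
*Then*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\big[f_w(x_r)-f_w(x^*)\big]\le C_2\Big(\frac{\|x_0-x^*\|^2}{\gamma\Psi R}+2C_1\gamma\Psi(\sigma^2+\zeta^2)\Big),$$
*where $C_1=2\kappa+(2\kappa^2\tau+6/\bar\tau)/\delta$ and $C_2=2(1+2\kappa^2\tau^2)/\delta$.*

**Remark.** Stationary designs have $\kappa=1$. When $\sigma=\zeta=0$, the error is $\mathcal O(1/R)$ for every $\tau<\bar\tau$. In general, taking $\gamma$ proportional to $R^{-1/2}$ gives $\mathcal O(R^{-1/2})$.

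Finally, we allow delays and local training. Call two updates of neighboring users *concurrent* if neither had been added to the model from which the other was computed.

**Proposition 1** (Delays and local steps). *Consider a reversible design, and let each update be the displacement produced by $B$ gradient steps with $\gamma L\le2$. Suppose that all messages arrive within their period, and that each update is concurrent with at most $m$ updates of each neighbor. Then the inequality of Definition 2 holds whenever*
$$\gamma BL\big(\Psi\alpha(1+\alpha)+m\big)\le2 .$$

The remaining proofs are in Appendix A.

## 5 Results on Common Topologies

The values below follow from Theorems 2 and 4. The first two rows are the topologies simulated in [1].

| Network | $\chi_v$ | Safe budget $\tau^*$ | Every design can diverge above |
|---|---|---|---|
| Complete, $N=25$ | $25$ | $46.08$ | $50$ |
| Cycle, $N=25$ | $1+1/\cos(\pi/25)$ | $\approx1.012$ | $\approx4.016$ |
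| Any connected bipartite graph | $2$ | $1$ | $4$ |

In the first two rows, equal weights and a uniform hub are optimal, and $\vartheta=\chi_v$. For the cycle, an optimal coloring places consecutive users at angle $\pi-\pi/25$. The sufficient condition of [1], which also covers nonconvex losses, permits only $\tau\le0.005$ in both cases.

Degree alone does not predict the budget. Complete bipartite graphs have large degree and budget $1$. On the other hand, suppose that users in the plane are linked whenever they are within a fixed range. Each neighborhood is then covered by six cliques, one for each sector of $60$ degrees. Hence $\chi_v$, and with it $\tau^*$, is within a constant factor of the maximum degree.

## 6 Concluding Remarks and Future Directions

We have determined how much training update pushing tolerates between unifications. Each design has an exact threshold, and the best threshold on an undirected network is a function of its vector chromatic number. Large budgets require links that are reciprocated. Three questions remain open.

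- **The exact onset of divergence.** On undirected networks, Theorems 2, 4(a) and 5 locate it between $2\chi_v-4+2/\chi_v$ and $2\chi_v$. We do not determine it within this window.
- **Directed networks.** Formula (1) involves all $N!$ orders. We do not know whether it can be evaluated efficiently for nonreversible designs.
- **Speed.** The constants in Theorem 5 grow with $\tau$. The largest safe budget need not be the one that gives the fastest convergence.

## References

[1] E. Jeong and M. Kountouris. DRACO: Decentralized asynchronous federated learning over row-stochastic wireless networks. arXiv:2406.13533, 2024.

[2] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory* 25, 1979.

[3] M. Blot et al. GoSGD: Distributed optimization for deep learning with gossip exchange. arXiv:1804.01852, 2018.

[4] P. Xie et al. Lighter-communication distributed machine learning via sufficient factor broadcasting. *UAI*, 2016.

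[5] Y. Chen et al. Accelerating gossip SGD with periodic global averaging. *ICML*, 2021.

[6] M. Even, A. Koloskova and L. Massoulié. Asynchronous SGD on graphs: A unified framework for asynchronous decentralized and federated optimization. arXiv:2311.00465, 2023.

[7] J. Bai, H. Dong and A. K. Qin. On the push-based asynchronous federated learning: A bias-correction aggregation approach. arXiv:2605.26162, 2026.

[8] S. Zehtabi, D.-J. Han, S. Hosseinalipour and C. Brinton. Sporadic gradient tracking over directed graphs: A theoretical perspective on decentralized federated learning. arXiv:2602.00791, 2026.

[9] K. Yuan, Q. Ling and W. Yin. On the convergence of decentralized gradient descent. *SIAM J. Optim.* 26, 2016.

[10] S. A. Alghunaim, H. Cai and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

[11] T. Vogels, H. Hendrikx and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

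[12] Q. Tian, L. Chai and J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601, 2026.

[13] D. Karger, R. Motwani and M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM* 45, 1998.

[14] A. Galtman. Spectral characterizations of the Lovász number and the Delsarte number of a graph. *J. Algebraic Combin.* 12, 2000.

[15] Y. Bilu. Tales of Hoffman. arXiv:math/0407107, 2004.

[16] P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.

[17] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

[18] M. Christ and A. Kiselev. Maximal functions associated to filtrations. *J. Funct. Anal.* 179, 2001.

[19] W. Fernandez de la Vega. On the maximum cardinality of a consistent set of arcs in a random tournament. *J. Combin. Theory Ser. B* 35, 1983.

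[20] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

## APPENDICES

## A Proofs

### A.1 Preliminaries

We translate so that $x^*=0$, and write $k=\chi_v$ and $\alpha_0=1/(k-1)$. A convex $L$-smooth function $F$ with minimum $F(0)=0$ satisfies [20, Theorem 2.1.5]
$$\langle y,\nabla F(y)\rangle\ge\frac1L\|\nabla F(y)\|^2,\qquad \langle y,\nabla F(y)\rangle\ge F(y)+\frac1{2L}\|\nabla F(y)\|^2.\tag{A.1}$$

Averaging $\Phi_\prec$ over an order and its reverse, and applying (2), gives
$$\sum_hp_h\Big\|\sum_jq_{hj}z_j\Big\|^2-\sum_{j,l}w_jq_{jl}\langle z_j,z_l\rangle\le\frac2{\bar\tau}\sum_jw_j\|z_j\|^2.\tag{A.2}$$

Let $u_1,\dots,u_N\in\mathbb R^N$ be an optimal vector coloring, and let $c$ be a unit vector orthogonal to $\mathbb R^N$. Put
$$v_j=\sqrt{1-1/k}\;u_j+c/\sqrt k .$$
These unit vectors form an umbrella with handle $c$:
$$\langle v_j,c\rangle=k^{-1/2},\qquad\langle v_j,v_l\rangle\le0\ \text{ for linked }j,l.\tag{A.3}$$

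### A.2 Lemmas

**Lemma A.1** (Optimal weights, after [14]). *If $G$ is undirected, there is a nonzero symmetric nonnegative matrix $A$, supported on the links, with $A+\alpha_0\operatorname{diag}(A\mathbf 1)\succeq0$.*

*Proof.* For a positive semidefinite $X$ of trace one and a link $\{i,j\}$, consider the payoff $X_{ij}+\alpha_0(X_{ii}+X_{jj})/2$. Suppose that it is negative on every link. Then all $X_{ii}$ are positive, and $X_{ij}<-\alpha_0\sqrt{X_{ii}X_{jj}}$ on every link. Normalizing the Gram vectors of $X$ would give a vector coloring with value below $k$, which is impossible.

By the minimax theorem, some distribution on the links has nonnegative expected payoff against every $X$. Let $A_{ij}=A_{ji}$ be half the probability of $\{i,j\}$. The expected payoff equals $\operatorname{tr}\big((A+\alpha_0\operatorname{diag}(A\mathbf 1))X\big)$, which proves the claim. ∎

**Lemma A.2** (A matrix with small truncations in every order). *For each $n\ge2$ there is a skew-symmetric $n\times n$ matrix $K$, with off-diagonal entries $\pm1$, such that*
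$$K'=K\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
*satisfies $\|K'\|_2\le16\sqrt n$ and*
$$\Big|\sum_{l\prec j}K'_{jl}z_jz_l\Big|\le C\sqrt n\,\|z\|^2$$
*for all orders $\prec$ and all $z\in\mathbb R^{2n}$. The constant $C$ is absolute.*

*Proof.* Choose the entries below the diagonal to be independent random signs. Let $K_S$ be a principal submatrix of size $b$. For unit vectors $a,a'$, the form $a^\top K_Sa'$ is a sum of independent signs whose squared coefficients total $1-\langle a,a'\rangle^2\le1$.

The unit sphere has a $1/4$-net of size at most $9^b$, and $\|K_S\|_2$ is at most twice the maximum of this form over pairs of net points. Hoeffding's inequality gives
$$\Pr(\|K_S\|_2>t)\le81^be^{-t^2/8}.$$
Take $t=8\sqrt{b\log(en/b)}$. There are at most $(en/b)^b$ sets of size $b$, so the total failure probability is at most $\sum_{b\ge1}(81e^{-7})^b<1$. Fix a matrix $K$ for which all these bounds hold. Then $\|K'\|_2\le16\sqrt n$.

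Put $N=2n$ and $\varphi(b)=b\log(eN/b)$. This function is increasing and concave on $[0,N]$. By projecting a set of indices onto the first tensor factor, we see that every principal submatrix of $K'$ satisfies
$$\|K'_S\|_2\le16\sqrt{\varphi(|S|)}.$$

Now fix $\prec$ and a unit vector $z$, and ignore its zero coordinates. Lay consecutive segments of lengths $z_j^2$ along $[0,1]$, in the order $\prec$, and let $t_j$ be their midpoints. For each pair $l\prec j$, exactly one half-open dyadic interval contains $t_l$ in its left half and $t_j$ in its right half.

Consider a dyadic interval of length $2^{-i}$ with both halves occupied. Let $S$ be the set of indices whose midpoints it contains, and let $M_S=\sum_{j\in S}z_j^2$. Consecutive midpoints are $(z_l^2+z_j^2)/2$ apart, so $M_S\le2^{1-i}$. The pairs assigned to this interval contribute at most $\|K'_S\|_2M_S/2$ in absolute value. The total contribution of level $i$ is therefore at most
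$$8\sum_SM_S\sqrt{\varphi(|S|)}\overset{(a)}\le8\Big(\sum_SM_S^2\Big)^{1/2}\Big(\sum_S\varphi(|S|)\Big)^{1/2}\overset{(b)}\le8\cdot2^{(1-i)/2}\sqrt{N(1+i\log2)} .$$
Here (a) is the Cauchy–Schwarz inequality. Step (b) uses $\sum_SM_S\le1$ and the concavity of $\varphi$ over at most $2^i$ disjoint sets. Summing over $i\ge0$ completes the proof. ∎

### A.3 Proof of Theorem 1

*Sufficiency.* By (A.1), $\langle y_e,\Delta_e\rangle\le-\|\Delta_e\|^2/(\gamma L)$. Lemma 1 gives
$$\mathbb E_h\|x_{r+1}\|^2-\|x_r\|^2\le2\Psi\Big(\frac1{\bar\tau}-\frac1\tau\Big)\|\Delta\|_w^2,$$
which is nonpositive when $\tau\le\bar\tau$.

*Necessity.* Let $\tau>\bar\tau$. Choose an order $\prec$ and $z\in\mathbb R^N$ with $\Phi_\prec(z)>(2/\tau)\sum_jw_jz_j^2$. Let $a_0,\dots,a_N$ be orthonormal, and set $Z_j=z_ja_0+\varepsilon a_j$. For small $\varepsilon>0$, the vectors $Z_j$ are linearly independent and satisfy
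$$\Phi_\prec(Z)>\frac2\tau\sum_jw_j\|Z_j\|^2.$$
By linear independence, there is an $x$ such that the points $y_j=x+\sum_{l\prec j}q_{jl}Z_l$ satisfy
$$\langle y_j,Z_j\rangle=-\|Z_j\|^2/\tau\qquad\text{for all }j.$$

Take $f_j(y)=L\langle Z_j,y\rangle^2/(2\|Z_j\|^2)$, and run the burst schedule of $\prec$ from $x$. A user's model does not change during its own burst, because $q_{jj}=0$. By induction along $\prec$, user $j$ transmits from $y_j$, and its updates sum to $-\gamma\Psi\nabla f_j(y_j)=Z_j$. Identity (3) becomes
$$\sum_hp_h\|x^{(h)}\|^2-\|x\|^2=-\frac2\tau\sum_jw_j\|Z_j\|^2+\Phi_\prec(Z)>0 .$$

*Reversible designs.* The matrix $Q$ is self-adjoint for $\langle z,z'\rangle_p=\sum_jp_jz_jz'_j$, and $\Phi_\prec(z)=\langle z,(Q^2-Q)z\rangle_p$ for every order. The eigenvalues of $Q$ lie in $[-\alpha,1]$, and $\alpha>0$ because $Q$ has trace zero. The largest value of $\lambda^2-\lambda$ on the spectrum is therefore $\alpha(1+\alpha)$. ∎

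### A.4 Proof of Theorem 2

(a) Apply (A.2) with $z_j=u_j$. For each $h$,
$$\Big\langle u_h,\sum_jq_{hj}u_j\Big\rangle\le-\alpha_0,\qquad\text{and hence}\qquad\Big\|\sum_jq_{hj}u_j\Big\|\ge\alpha_0 .$$
Since $p$ and $w$ are probability vectors, we obtain $2/\bar\tau\ge\alpha_0^2+\alpha_0=k/(k-1)^2$. This is the upper bound.

Now let $G$ be undirected, and take $A$ from Lemma A.1. Let $d_i$ be its row sums. Put $M_{ij}=A_{ij}/\sqrt{d_id_j}$, with zero rows and columns where $d_i=0$. Then $\lambda_{\max}(M)=1$ and $\lambda_{\min}(M)\ge-\alpha_0$.

Add $\varepsilon>0$ to $M$ on every link. The resulting matrix $M_\varepsilon$ is irreducible, so it has a positive unit eigenvector $\phi$ for its largest eigenvalue $\lambda_\varepsilon$. Define
$$q_{ij}=\frac{(M_\varepsilon)_{ij}\phi_j}{\lambda_\varepsilon\phi_i},\qquad p_i=\phi_i^2.$$
This is a reversible design, and $Q$ is similar to $M_\varepsilon/\lambda_\varepsilon$. As $\varepsilon\to0$, its value of $\alpha$ tends to $-\lambda_{\min}(M)\le\alpha_0$. Theorem 1 gives $\tau^*\ge2/(\alpha_0(1+\alpha_0))$, which matches the upper bound.

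(b) Each feasible $A$ defines the reversible design $(\operatorname{diag}(\pi)^{-1}A,\pi)$. By Theorem 1, a minimizer attains the stated budget.

Conversely, consider any design with $p=w=\pi$, and let $A$ be the symmetric part of $\operatorname{diag}(\pi)Q$. This matrix is symmetric, nonnegative and supported on the links, and $A\mathbf 1=\pi$. Hence some $z$ with $\|z\|_\pi=1$ satisfies
$$\langle z,Qz\rangle_\pi=z^\top Az\le-\alpha_\pi.$$
It follows that $\|Qz\|_\pi\ge\alpha_\pi$, and (A.2) gives $2/\bar\tau\ge\alpha_\pi^2+\alpha_\pi$.

If $G$ is vertex-transitive, normalize the matrix of Lemma A.1 to have total sum one, and average it over the automorphisms of $G$. Its row sums become $1/N$, so $\alpha_\pi\le\alpha_0$ for uniform $\pi$. Part (a) gives the reverse inequality. ∎

### A.5 Proof of Theorem 3

(a) Put $a_{jl}=\sqrt{w_j/w_l}\,q_{jl}$. Drop the nonnegative first term of $\Phi_\prec$ in (2), and replace $z_j$ by $z_j/\sqrt{w_j}$. This gives
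$$2\sum_{l\prec j}a_{jl}z_jz_l+\frac2{\bar\tau}\|z\|^2\ge0\qquad\text{for all $\prec$ and $z$.}\tag{A.4}$$

Fix a user $i$ and a unit vector $(b_j)_{j\ne i}$. Set $t_i=1/2$, draw the other $t_j$ independently and uniformly from $[0,1]$, and order the users by $t_j$. Take $z_i=1$ and $z_j=b_js_j$, where $s_j=\operatorname{sign}(t_j-1/2)$.

For distinct $j,l\ne i$, symmetry gives
$$\mathbb E[s_js_l\mathbf 1(t_l<t_j)]=\tfrac12\mathbb E[s_js_l]=0 .$$
Only pairs containing $i$ therefore contribute to the expectation of the sum in (A.4). We obtain
$$\sum_{j\ne i}b_j(a_{ji}-a_{ij})+\frac4{\bar\tau}\ge0 .$$
Minimizing over $b$ proves the first claim.

In a one-way network, $a_{ij}a_{ji}=0$. Choose $i$ with $w_i$ maximal, so that $a_{ij}\ge q_{ij}$ for all $j$. Then
$$\frac{16}{\bar\tau^2}\ge\sum_jq_{ij}^2\ge\frac1D .$$

(b) Let $n=D+1$, and take $K'$ from Lemma A.2. There are $N=2n$ users, and $j$ hears $l$ when $K'_{jl}=1$. The network is one-way, and every in-degree and out-degree is $D$. Write $|K'|$ for the entrywise absolute value. Use a uniform hub and the doubly stochastic matrix
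$$Q=S+\frac{K'}{2D},\qquad S=\frac{|K'|}{2D}.$$
Then $w$ is uniform, and
$$N\Phi_\prec(z)=\|Qz\|^2-z^\top Sz-\frac1D\sum_{l\prec j}K'_{jl}z_jz_l .$$

Both $Q$ and $S$ fix $\mathbf 1$ and preserve $\mathbf 1^\perp$. On $\mathbf 1^\perp$, the eigenvalues of $S$ are $0$ and $-1/D$, and the norm of $Q$ is at most $(1+8\sqrt n)/D$. The first two terms cancel along $\mathbf 1$, so together they are at most $\mathcal O(1/D)\|z\|^2$. By Lemma A.2, the last term is $\mathcal O(D^{-1/2})\|z\|^2$. Formula (1) now gives $\bar\tau\ge c_0\sqrt D$.

For large $D$, the eigenvalue $1$ of the doubly stochastic matrix $Q$ is simple, so the network is strongly connected. ∎

### A.6 Proof of Theorem 4

(a) Maximize $\|\sum_jw_jm_jv_j\|^2$ over all $m\ge0$ with $\sum_jw_jm_j^2=1$. Let $\lambda$ be the maximum, and let $x=\sum_jw_jm_jv_j$ at a maximizer. Testing $m=\mathbf 1$ and using (A.3) shows that $\lambda\ge1/k$. The first-order conditions give
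$$\langle v_j,x\rangle=\lambda m_j\qquad\text{whenever }m_j>0 .$$

Let $\prec$ be the order of the bursts, and set
$$Z_j=-\tau\lambda m_jv_j,\qquad y_j=x+\sum_{l\prec j}q_{jl}Z_l.$$
By (A.3), $\langle v_j,y_j\rangle\ge\langle v_j,x\rangle$. For $m_j>0$ we may therefore define
$$\theta_j=\frac{\lambda m_j}{\langle v_j,y_j\rangle}\in(0,1].$$
For $m_j=0$, put $\theta_j=0$. Take $f_j(y)=\theta_jL\langle v_j,y\rangle^2/2$.

Start a period at $x$. By induction along $\prec$, user $j$ transmits from $y_j$ and its updates sum to $Z_j$. The expected model after unification is
$$x+\sum_jw_jZ_j=(1-\tau\lambda)x .$$
The losses are quadratic, so $\mathbb Ex_{r+1}=M\,\mathbb Ex_r$ for a fixed matrix $M$. We have shown that $M$ has the eigenvalue $1-\tau\lambda<-1$.

Finally, replace each $f_j$ by $(1-\varepsilon)f_j+\varepsilon L\|\cdot\|^2/2$. These losses are strongly convex and $L$-smooth. By continuity, the spectral radius of $M$ still exceeds one for small $\varepsilon>0$. This gives geometric growth from a suitable initial model.

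(b) Take $f_j(y)=L\langle v_j,y\rangle^2/2$ and $x_0=c$. Each residual $\langle v_j,x^{(j)}\rangle$ starts at $k^{-1/2}$. A message from user $l$ has the form $-\gamma L\rho\,v_l$, where $\rho$ is an earlier residual of $l$. By (A.3) and induction over the events, no residual ever decreases. Thus $\rho\ge k^{-1/2}$ in every message.

The hub $h$ ends the period at $c-z$, where $z$ is a nonnegative combination of the vectors $v_l$ of its in-neighbors. It has received total weight at least $\Psi$, so
$$s:=\langle z,c\rangle\ge\tau/k,\qquad\langle z,v_h\rangle\le0 .$$
Write $z=sc+z'$ with $z'\perp c$. The second inequality reads
$$s/\sqrt k+\sqrt{1-1/k}\,\langle z',u_h\rangle\le0,$$
which implies $\|z'\|\ge s/\sqrt{k-1}$. Therefore
$$\|c-z\|^2\ge1+s\Big(\frac{ks}{k-1}-2\Big)\ge1+\frac\tau k\Big(\frac\tau{k-1}-2\Big).$$

(c) Construct the vectors $v_j$ from a coloring that attains $\vartheta$ with equality on all links. Then $\langle v_j,c\rangle=\vartheta^{-1/2}$, and linked users have orthogonal vectors. Take $f_j(y)=L\langle v_j,y\rangle^2/2$.

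No message now changes its recipient's residual. If the hub receives total weight $\beta_j$ from user $j$ during period $r$, then
$$x_{r+1}=\Big(I-\gamma L\sum_j\beta_jv_jv_j^\top\Big)x_r .$$
The expectation $M$ of this matrix is symmetric, and $c^\top Mc=1-\tau/\vartheta<-1$. Hence $M$ has an eigenvalue below $-1$. By independence, $\mathbb Ex_r=M^rx_0$, and we take $x_0$ to be a corresponding eigenvector. ∎

### A.7 Proof of Theorem 5

Consider one period starting at $x$, and condition on the past. Put $\xi_j=\nabla f_j(0)$ and $\nu^2=\sigma^2+\zeta^2$. Define
$$g_e=\nabla f_{j(e)}(y_e)-\xi_{j(e)},\qquad \mathcal I=\gamma\sum_ew_e\langle y_e,g_e\rangle .$$
Let $n_e$ be the gradient noise. Then $\Delta_e=-\gamma g_e+b_e$, where $b_e=-\gamma(\xi_{j(e)}+n_e)$.

The function $F_j(y)=f_j(y)-f_j(0)-\langle\xi_j,y\rangle$ is convex and $L$-smooth, with minimum $F_j(0)=0$. By (A.1) and Assumption 3,
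$$\gamma^2\|g\|_w^2\le\gamma L\mathcal I,\qquad\mathbb E\|b\|_w^2\le\gamma^2\Psi\nu^2.\tag{A.5}$$

*Distance from the initial model.* Let $s_l=\sum_{e:\,j(e)=l}\|\Delta_e\|$. Then $\|y_e-x\|\le(Qs)_{j(e)}$, so
$$\|y-x\|_w^2\le\Psi\sum_jw_j(Qs)_j^2\le\Psi\kappa^2\sum_lw_ls_l^2\le\kappa^2\Psi^2\|\Delta\|_w^2.\tag{A.6}$$

*The linear term of (3).* We have
$$\begin{aligned}
2\,\mathbb E\sum_ew_e\langle y_e,\Delta_e\rangle
&\overset{(a)}=-2\,\mathbb E\mathcal I-2\gamma\,\mathbb E\sum_ew_e\langle y_e-x,\xi_{j(e)}\rangle\\
&\overset{(b)}\le-2\,\mathbb E\mathcal I+2\kappa\gamma\Psi^{3/2}\zeta\,\mathbb E\big(\sqrt{\gamma L\mathcal I}+\|b\|_w\big)\\
&\overset{(c)}\le-\Big(2-\frac\delta2\Big)\mathbb E\mathcal I+\Big(\frac{2\kappa^2\tau}\delta+2\kappa\Big)\gamma^2\Psi^2\nu^2 .
\end{aligned}$$
Step (a) uses unbiasedness and $\sum_ew_e\xi_{j(e)}=\Psi\nabla f_w(0)=0$. Step (b) uses the Cauchy–Schwarz inequality, (A.6) and (A.5). Step (c) uses Young's inequality and (A.5).

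*The quadratic term of (3).* Young's inequality also gives
$$\|\Delta\|_w^2\le(1+\delta/2)\gamma L\mathcal I+(3/\delta)\|b\|_w^2.$$
Since $\tau/\bar\tau=1-\delta$, Lemma 1 implies
$$\mathbb E\Gamma\le(2-\delta)\,\mathbb E\mathcal I+\frac6{\bar\tau\delta}\gamma^2\Psi^2\nu^2 .$$
Adding the two estimates, we obtain
$$\mathbb E\|x_{r+1}\|^2\le\|x_r\|^2-\frac\delta2\,\mathbb E\mathcal I+C_1\gamma^2\Psi^2\nu^2.\tag{A.7}$$

*Objective values.* Smoothness, Young's inequality and (A.1) give
$$F_{j(e)}(x)\le F_{j(e)}(y_e)+\frac{\|g_e\|^2}{2L}+L\|x-y_e\|^2\le\langle y_e,g_e\rangle+L\|x-y_e\|^2 .$$
Multiply by $\gamma w_e$ and sum over $e$. Then use (A.6), (A.5) and $\|\Delta\|_w^2\le2\gamma L\mathcal I+2\|b\|_w^2$ to get
$$\gamma\Psi\big(f_w(x_r)-f_w(0)\big)\le(1+2\kappa^2\tau^2)\,\mathbb E\mathcal I+2\kappa^2\tau\gamma^2\Psi^2\nu^2 .$$
Substitute the bound on $\mathbb E\mathcal I$ from (A.7), take full expectations and sum over $r$. The squared distances telescope. Since $2\kappa^2\tau\le C_1C_2$, the theorem follows. ∎

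### A.8 Proof of Proposition 1

By (A.1), a gradient step $s$ from a point $y$ satisfies
$$\|y+s\|^2\le\|y\|^2-\Big(\frac2{\gamma L}-1\Big)\|s\|^2.$$
Sum this over the $B$ steps that make up $\Delta_e$, and use $\sum\|s\|^2\ge\|\Delta_e\|^2/B$. This gives
$$-2\langle y_e,\Delta_e\rangle\ge\Big[1+\frac1B\Big(\frac2{\gamma L}-1\Big)\Big]\|\Delta_e\|^2\ge\frac2{\gamma BL}\|\Delta_e\|^2.$$

Identity (3) remains valid when the sum over $e'<e$ is replaced by the sum over pairs in which $e'$ was added to the model $y_e$. No pair of updates occurs in both directions. The coefficients $w_eq_{ee'}$ are symmetric, because the design is reversible. With $z_j=\sum_{e:\,j(e)=j}\Delta_e$, we therefore have
$$\Gamma=\langle z,(Q^2-Q)z\rangle_p+\sum_{(e,e')\text{ concurrent}}w_eq_{ee'}\langle\Delta_e,\Delta_{e'}\rangle ,$$
where the sum is over ordered pairs.

The first term is at most $\alpha(1+\alpha)\Psi\|\Delta\|_w^2$. The second is at most $m\|\Delta\|_w^2$, by symmetry and because the rows of $Q$ sum to one. Under the stated condition, the right side of (3) is therefore nonpositive. ∎
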